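\documentclass[letterpaper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newlist{asm}{enumerate}{1}
\setlist[asm]{label=(\textbf{A\arabic*}),leftmargin=7ex,resume}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\tQ}{\tilde{\mathbb Q}}
\newcommand{\EE}{\mathbb E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sM}{\mathcal M}
\newcommand{\sS}{\mathcal S}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\vp}{\varphi}
\newcommand{\uV}{\underline V}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\downto}{\searrow}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{superhedging}{Superhedging theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

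\begin{document}

\title[A short proof of the facelift theorem]
{A short proof of the facelift theorem in utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Larsen, Soner and \v Zitkovi\'c computed the short-horizon limits of the
primal and dual value functions of utility maximization with a bounded random
endowment. Their theorem covers semimartingale markets with an equivalent
$\sigma$-martingale measure, provided that the dual value is finite and the
American and European germ prices agree. We prove it by mixing two pricing
measures for the upper bound and pasting two pricing measures for the lower
bound. Strong duality, Snell envelopes and the assumption of reasonable
asymptotic elasticity are not used. The primal limit relies on the classical
superhedging theorem for bounded European claims; the dual limit needs only
elementary martingale theory.
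\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The value function of a stochastic control problem need not approach its
terminal condition as the remaining time runs out. The function it approaches
instead is called a facelift. Facelifts are familiar from hedging under
portfolio constraints (see, e.g., \cite{BCS98}). Larsen, Soner and
\v Zitkovi\'c \cite{LSZ} discovered that they also occur in utility
maximization with a nonreplicable endowment. Their main result,
\cite[Theorem~3.5]{LSZ}, describes the facelift through a single number $\Phi$,
the short-horizon limit of the lower hedging price of the endowment. In the
limit, the primal value function is cut off at the wealth level $-\Phi$, and
the slope of the dual value function is capped at $\Phi$.

\medskip

The proof in \cite{LSZ}, which is the only one we know of, draws on four
outside results. The asymptotic slope of the dual value function is found with
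a density theorem of Kabanov and Stricker \cite{KS01}, which applies because
the utility is reasonably elastic in the sense of \cite{KS99}. The lower bound
uses Kramkov's theorem \cite[Proposition~4.3]{Kra96} that the Snell envelope
taken over all pricing measures has an RCLL version which is a supermartingale
under each of them. The passage from the dual to the primal problem uses the
conjugacy of the two value functions, proved in \cite{CSW01,LZ13} by way of
finitely-additive measures, and then a theorem on the convergence of convex
conjugates \cite[Theorem~11.34]{RW98}.

\medskip

The proof given here uses none of the four. It consists of two explicit
constructions, joined by Fenchel's inequality. To bound the dual value from
above, we mix a measure of finite dual cost with an arbitrary pricing measure,
and use only that the dual utility is nonincreasing. To bound the primal value
from below, we hedge the minimum of the endowment $\vp_T$ and a single
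martingale $m_T=\EE^{\QQ^*}[\vp_s|\sF_T]$. This minimum is the expected payoff
of a stopping rule with two possible dates, so its price is controlled by the
American price. Its behavior as $T\downto 0$ can be read off from the paths of
$\vp$ and $m$.

We quote one result from mathematical finance: the superhedging theorem for a
bounded claim with a fixed maturity. It already underlies the duality theory
used in \cite{LSZ}. We apply it once, to turn an explicit claim into a trading
strategy, and only the primal half of the theorem depends on it.

\medskip

Both operations on measures are standard. Mixtures of this kind appear, for
instance, in \cite[Example~21]{BF04} and in the proof of
\cite[Lemma~2.4]{LSZ2}, and pasting is treated in \cite[Chapter~6]{FS11}. We
also keep two ideas from \cite{LSZ}. One is the uniform-integrability step of
their Lemma~3.8. The other is the order of limits in their Lemma~3.9, where a
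longer horizon is frozen, right-continuity at time $0$ is used, and the frozen
horizon is sent to $0$ last. Our contribution is to show that the minimum
$\vp_T\wedge m_T$ can take the place of the Snell envelope, that one mixture
can take the place of the analysis of the asymptotic slope, and that weak
duality then suffices.

Section \ref{sec:example} shows in a small example what the two constructions
have to achieve. Section \ref{sec:general}, which does not depend on it,
contains the model, the theorem and the proof.

\section{A one-jump example}
\label{sec:example}

We borrow the notation of Section \ref{sec:general}. Let the filtration be
generated by an exponentially distributed time $\rho$, and let
$\vp_t:=\ind{t<\rho}$, so that the agent owns one dollar until $\rho$ and
nothing afterwards.

\subsection{Without a hedge}
Suppose that $S\equiv 0$. Every $\QQ\sim\PP$ is then a pricing measure, and
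$\Phi=0$. For $0<y\le z$, the density given by
\[
 zZ_T:=y+(z-y)\,\frac{\ind{\rho\le T}}{\PP[\rho\le T]}
\]
shows that $v(T,z)\le V(y)+y$ for all $T\in(0,1]$. When $z>y=U'(1)$, this is
strictly less than $v(0,z)=V(z)+z$, so there is a facelift. The surplus mass
$z-y$ has been moved to where the endowment is cheapest, and this costs nothing
because $V$ is nonincreasing. Lemma \ref{lem:mix} does the same in general.

\subsection{With a hedge}
Suppose instead that $S_t:=\ind{\rho\le t}-t\wedge\rho$, which is a bounded
martingale. Since $S_t+\vp_t=1-t\wedge\rho$, we now have $\Phi=1$. An agent
with wealth $x\in(-1,0)$ who does not trade has expected utility $-\infty$ for
every $T>0$. One who holds a share ends up with $x+1-T\wedge\rho$, whose
expected utility tends to $U(x+\vp_0)$. A lower bound therefore calls for a
hedge which secures solvency and whose losses vanish as $T\downto0$. Lemma
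\ref{lem:paste} provides such a hedge, up to an arbitrarily small error.

\section{The general model and the theorem}
\label{sec:general}

The setting is that of \cite[Section~3]{LSZ}. The filtered probability space
$(\Omega,\sF,\{\sF_t\}_{t\in[0,1]},\PP)$ satisfies the usual conditions and
$\sF_0$ is trivial. Without loss of generality $\sF=\sF_1$. Martingales are
always taken in their RCLL versions.

\subsection{The market}
The asset price $S$ is an RCLL semimartingale such that
\begin{asm}
\item\label{A1} $S$ is a $\sigma$-martingale under some probability measure
equivalent to $\PP$.
\end{asm}
Let $\sX$ be the set of those integrals $\int_0^\cdot\pi_t\,dS_t$, with $\pi$
predictable and $S$-integrable, which are bounded from below by a constant. The
set of \textbf{pricing measures}
\[
 \sM:=\{\QQ\sim\PP\,:\,\text{every $X\in\sX$ is a $\QQ$-supermartingale}\}
\]
contains the measure in \ref{A1}. It is convex, since the supermartingale
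inequalities are linear in $\QQ$. We write $\sZ$ for the set of density
processes of the measures in $\sM$.

The following classical result is due, in this generality, to Delbaen and
Schachermayer \cite[Section~5]{DS98}; see also
\cite[Remark~2, Theorems~3 and~10]{BF04}.

\begin{superhedging}
Assume \ref{A1}. If $T\in(0,1]$ and $f$ is a bounded $\sF_T$-measurable random
variable with $\EE^\QQ[f]\le0$ for all $\QQ\in\sM$, then $X_T\ge f$ a.s.\ for
some $X\in\sX$.
\end{superhedging}

\noindent
(The references give $X_1\ge f$. Conditioning on $\sF_T$ under any $\QQ\in\sM$
yields $X_T\ge f$.)

\subsection{The utility and its conjugate}
We assume that
\begin{asm}
\item\label{A2} $U:(0,\infty)\to\R$ is strictly increasing, strictly concave
and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$.
\end{asm}
In \cite{LSZ} this assumption also includes reasonable asymptotic elasticity,
which we do not need. Set $U(0):=U(0+)$ and $U:=-\infty$ on $(-\infty,0)$. The
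conjugate $V(y):=\sup_{w\in\R}(U(w)-wy)$ is finite, convex, continuous and
nonincreasing on $(0,\infty)$. It satisfies Fenchel's inequality
\begin{equation}\label{eq:fenchel}
 U(w)\le V(y)+wy,\qquad w\in\R,\ y>0,
\end{equation}
with equality when $w>0$ and $y=U'(w)$.

\subsection{The two value functions}
The \textbf{endowment} $\{\vp_t\}_{t\in[0,1]}$ is a bounded, adapted RCLL
process. For $T\in[0,1]$, $x\in\R$ and $z>0$, let
\begin{align*}
 u(T,x)&:=\sup_{X\in\sX}\EE\big[U(x+X_T+\vp_T)\big],\\
 v(T,z)&:=\inf_{Z\in\sZ}\EE\big[V(zZ_T)+zZ_T\vp_T\big],
\end{align*}
where $\EE[\xi]:=-\infty$ if $\EE[\xi^-]=\infty$. The negative part of
$V(zZ_T)$ is always integrable, because $V(zZ_T)\ge U(1)-zZ_T$. We assume that
\begin{asm}
\item\label{A3} $v(T,z)<\infty$ for all $T\in[0,1]$ and $z>0$.
\end{asm}
Taking $w=x+X_T+\vp_T$ and $y=zZ_T$ in \eqref{eq:fenchel}, and using
$\EE[Z_TX_T]\le0$, we obtain \textbf{weak duality}:
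\begin{equation}\label{eq:weak}
 u(T,x)\le v(T,z)+xz .
\end{equation}

\subsection{The germ price}
Let $\sS_T$ be the set of stopping times with values in $[0,T]$. The lower
American and European prices of the endowment are
\[
 \Phi^A_T:=\inf_{\QQ\in\sM,\ \tau\in\sS_T}\EE^\QQ[\vp_\tau]
 \qquad\text{and}\qquad
 \Phi^E_T:=\inf_{\QQ\in\sM}\EE^\QQ[\vp_T].
\]
The first is monotone in $T$, and the last assumption is that
\begin{asm}
\item\label{A4} $\lim_{T\downto0}\Phi^A_T=\limsup_{T\downto0}\Phi^E_T$.
\end{asm}
This number is the \textbf{germ price} $\Phi$. The choices $\tau=T$ and
$\tau=0$ give $\Phi^A_T\le\Phi^E_T$ and $\Phi^A_T\le\vp_0$, so that
\begin{equation}\label{eq:germ}
 \lim_{T\downto0}\Phi^A_T=\lim_{T\downto0}\Phi^E_T=\Phi\le\vp_0 .
\end{equation}

\subsection{The facelift and the main theorem}
The \textbf{dual facelift} is the function
\[
 \uV(z):=\sup_{x>-\Phi}\big(U(x+\vp_0)-xz\big),\qquad z>0 .
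\]
With $z_c:=U'(\vp_0-\Phi)$, where $U'(0):=\infty$, it has the closed form
\begin{equation}\label{eq:closed}
 \uV(z)=V(y)+y\vp_0+(z-y)\Phi\qquad\text{for } y=z\wedge z_c .
\end{equation}
Indeed, the concave function $x\mapsto U(x+\vp_0)-xz$ has slope $z_c-z$ at
$x=-\Phi$. If $z<z_c$, its global maximum $V(z)+z\vp_0$ is attained in
$(-\Phi,\infty)$. If $z\ge z_c$, it decreases on that interval, and its
supremum there is $U(\vp_0-\Phi)+z\Phi=V(z_c)+z_c(\vp_0-\Phi)+z\Phi$.

\begin{theorem}[Larsen, Soner and \v Zitkovi\'c]\label{thm:main}
If \ref{A1}--\ref{A4} hold, then
\[
 \lim_{T\downto0}u(T,x)=
 \begin{cases}U(x+\vp_0),&x>-\Phi,\\ -\infty,&x<-\Phi,\end{cases}
\]
and $\lim_{T\downto0}v(T,z)=\uV(z)$ for all $z>0$.
\end{theorem}

\subsection{A proof of Theorem \ref{thm:main}}
In view of \eqref{eq:weak}, we only need an upper bound for $v$ and a lower
bound for $u$.

\begin{lemma}[Mixing]\label{lem:mix}
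Under \ref{A1}--\ref{A4}, for $0<y\le z$ we have
\[
 \limsup_{T\downto0}v(T,z)\le V(y)+y\vp_0+(z-y)\Phi .
\]
\end{lemma}

\begin{proof}
Since $v(1,y)<\infty$, there is $Z^0\in\sZ$ such that $V(yZ^0_1)$ is
integrable. For any $Z\in\sZ$, the mixture $\frac yzZ^0+(1-\frac yz)Z$ belongs
to $\sZ$, and
\[
 V\big(yZ^0_T+(z-y)Z_T\big)\le V(yZ^0_T)
\]
because $V$ is nonincreasing. Using this mixture in the definition of $v$ and
taking the infimum over $Z$, we get
\begin{equation}\label{eq:mix}
 v(T,z)\le\EE\big[V(yZ^0_T)+yZ^0_T\vp_T\big]+(z-y)\Phi^E_T .
\end{equation}
By right-continuity, the random variable inside the expectation converges a.s.\
to $V(y)+y\vp_0$ as $T\downto0$. These random variables are uniformly
integrable, since $\vp$ is bounded and the inequalities of Fenchel and Jensen
give
\[
 U(1)-yZ^0_T\le V(yZ^0_T)\le\EE\big[V(yZ^0_1)\,\big|\,\sF_T\big].
\]
The claim now follows from \eqref{eq:mix} and \eqref{eq:germ}.
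\end{proof}

\begin{lemma}[Pasting]\label{lem:paste}
Under \ref{A1}, \ref{A2} and \ref{A4}, for $x>-\Phi$ we have
\[
 \liminf_{T\downto0}u(T,x)\ge U(x+\vp_0).
\]
\end{lemma}

\begin{proof}
Fix $s\in(0,1]$ so small that $x+\Phi^A_s>0$, fix $\QQ^*\in\sM$ with density
process $Z^*$, and let $m_t:=\EE^{\QQ^*}[\vp_s|\sF_t]$. We first show that, for
$0<T<s$,
\begin{equation}\label{eq:key}
 \EE^\QQ[\vp_T\wedge m_T]\ge\Phi^A_s\qquad\text{for all }\QQ\in\sM .
\end{equation}
Let $Z$ be the density process of $\QQ$, and define $\tQ\sim\PP$ by
$d\tQ/d\PP:=Z_TZ^*_1/Z^*_T$. This measure agrees with $\QQ$ on $\sF_T$. By
Bayes' rule, its conditional expectations given $\sF_t$, $t\ge T$, are those of
$\QQ^*$. Hence each $X\in\sX$, being bounded from below, is a
$\tQ$-supermartingale on $[0,T]$ and on $[T,1]$, and so $\tQ\in\sM$. Let
$\tau\in\sS_s$ equal $T$ on $\{\vp_T\le m_T\}$ and $s$ elsewhere. Then
$\EE^{\tQ}[\vp_\tau|\sF_T]=\vp_T\wedge m_T$, and therefore
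$\EE^\QQ[\vp_T\wedge m_T]=\EE^{\tQ}[\vp_\tau]\ge\Phi^A_s$, which is
\eqref{eq:key}.

By \eqref{eq:key}, the superhedging theorem applies to the bounded claim
$f_T:=\Phi^A_s-(\vp_T\wedge m_T)$. It gives
\begin{equation}\label{eq:lower}
 u(T,x)\ge\EE\big[U(x+f_T+\vp_T)\big]
 =\EE\big[U\big(x+\Phi^A_s+(\vp_T-m_T)^+\big)\big].
\end{equation}
The argument of $U$ stays in a compact subset of $(0,\infty)$ which does not
depend on $T$, and $\vp$ and $m$ are right-continuous. By bounded convergence,
\[
 \liminf_{T\downto0}u(T,x)\ge
 U\big(x+\Phi^A_s+(\vp_0-\EE^{\QQ^*}[\vp_s])^+\big).
\]
The supremum of the right-hand side over $\QQ^*\in\sM$ is
$U\big(x+\Phi^A_s+(\vp_0-\Phi^E_s)^+\big)$. By \eqref{eq:germ}, this tends to
$U(x+\vp_0)$ as $s\downto0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:weak} and Lemma \ref{lem:paste},
\[
 \liminf_{T\downto0}v(T,z)\ge\sup_{x>-\Phi}\big(U(x+\vp_0)-xz\big)=\uV(z).
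\]
Lemma \ref{lem:mix} with $y=z\wedge z_c$, together with \eqref{eq:closed},
gives $\limsup_{T\downto0}v(T,z)\le\uV(z)$. This proves the dual limit.

By \eqref{eq:weak} and Lemma \ref{lem:mix}, for all $0<y\le z$,
\[
 \limsup_{T\downto0}u(T,x)\le V(y)+y(x+\vp_0)+(z-y)(x+\Phi).
\]
If $x<-\Phi$, the right-hand side tends to $-\infty$ as $z\to\infty$. If
$x>-\Phi$, then $x+\vp_0>0$, and the choice $y=z=U'(x+\vp_0)$ turns the
right-hand side into $U(x+\vp_0)$. This matches the bound of Lemma
\ref{lem:paste} and proves the primal limit.
\end{proof}

\begin{remark}
The dual limit does not depend on the superhedging theorem. The derivation of
\eqref{eq:weak} uses nothing about $X_T$ except that $\EE[Z_TX_T]\le0$ for all
$Z\in\sZ$, and $f_T$ has this property by \eqref{eq:key}. Thus
\eqref{eq:lower}, and with it the rest of the proof of Lemma \ref{lem:paste},
holds directly with $v(T,z)+xz$ in place of $u(T,x)$. For the primal limit a
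hedge does have to be produced, since $u(T,x)>-\infty$ already asserts that
$x+X_T+\vp_T\ge0$ a.s.\ for some $X\in\sX$.
\end{remark}

\end{document}
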